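\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{\bf Sharp Minimax Inference for Drift and Volatility Functionals in Pure-Jump Semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a price driven by a symmetric $\beta$-stable process, with known $\beta\in(1,2)$, observed $n$ times over a fixed span. The drift is only assumed to be bounded. In contrast to the Brownian case, the joint occupation measure of drift and volatility obeys a Glivenko--Cantelli theorem. When volatility is $1/2$-H\"older in mean square, with arbitrary leverage, we prove functional limit theorems and find the optimal rates: $n^{-\beta/(2+\beta)}$ for smooth integrated volatility functionals, and $n^{-(2-\beta)/(2+\beta)}$ for the integrated drift. The latter extends to volatility-weighted drift when $\beta\ge4/3$. For nonvanishing weights, we also find the exact minimax one-sided error probabilities near a deterministic Lipschitz volatility path. The optimal estimators are explicit. They rest on the transformation $(1-u/|y|)_+$ of a return $y$ for volatility, and on $y\min(1,u^2/y^2)$ for the drift. Finally, within mean-square H\"older classes for the drift, smooth nonconstant volatility functionals are root-$n$ estimable if and only if the exponent is at least $1/\beta-1/2$.
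\end{abstract}

\section{Introduction}

Expected return and volatility are the two local characteristics of an asset price on which most financial decisions depend. Write $b_t$ and $\sigma_t$ for their spot values. Their behavior over a period is summarized by the functionals
\begin{equation}\label{eq:targets}
\int_0^1 g(\sigma_t)\,dt\qquad\text{and}\qquad\int_0^1 g(\sigma_t)\,b_t\,dt .
\end{equation}
The first family describes the occupation measure of volatility. The second records how much return is expected at each volatility level, and so describes the risk--return trade-off.

With a Brownian driver, much is known about the first family \citep{JR13,LTT13,LZL21}. The second cannot be estimated consistently over a fixed span, however often the price is sampled \citep{Me80}. For prices driven by a symmetric stable process, \citet{CLXY26} prove Glivenko--Cantelli theorems for the first family, assuming only that the drift is locally bounded. Their estimators use a power of the returns, chosen by a stability rule, and they leave the distribution theory open. Root-$n$ limit theorems for powers and exponentials are available under further conditions on the coefficients \citep{TT11,TT12}, and \citet{YCL26} treat spot volatility.

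This paper asks what the best possible inference is in the model of \citet{CLXY26}, and which transformation of the returns delivers it. The drift is central to the answer. It becomes estimable, and it also limits the precision with which volatility can be estimated. Except where noted, the index $\beta\in(1,2)$ is known.

We first show that the joint occupation measure of $(b,\sigma)$ is consistently estimable under local boundedness alone (Theorem~\ref{th:gc}). For the remaining results, volatility is $1/2$-H\"older in mean square, which allows It\^o semimartingales with jumps and leverage. Test functions are smooth, and a nonconstant $g$ in the second family of \eqref{eq:targets} requires $\beta\ge4/3$. We prove a functional limit theorem for both families and obtain confidence intervals (Theorem~\ref{th:clt}). One consequence is an asymptotically normal $t$-statistic for $\int_0^1b_t\,dt$ that uses no knowledge of $\beta$ or $\sigma$ (Corollary~\ref{cor:t}).

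Our main result is that these estimators are optimal, including the constant (Theorem~\ref{th:sharp}). The minimax rates for the two families are
\[
n^{-\beta/(2+\beta)}\qquad\text{and}\qquad n^{-(2-\beta)/(2+\beta)}.
\]
Near a deterministic Lipschitz volatility path, and for nonvanishing weights, we compute the limiting minimax one-sided error probability in closed form. The least favorable drifts are also explicit. They react to a jump before the next observation is taken, so that the jump hides their effect.

The first rate is slower than $n^{-1/2}$, and this is not an artifact of uniformity. For every estimator there is a single process, with continuous drift and deterministic Lipschitz volatility, on which it is not root-$n$ consistent. Hence no root-$n$ central limit theorem holds under the assumptions of \citet{CLXY26}. Theorem~\ref{th:smooth} proves this and identifies the drift regularity at which the root-$n$ rate returns.

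Several ingredients come from earlier work. A constant or parametrically specified drift is known to be estimable at rate $n^{1/2-1/\beta}$ over a fixed span \citep{AJ08,Ma19,CG19,KM26}. \citet{Mi18} uses bounded odd transformations to estimate a state-dependent drift over a long span. Counts and smoothed counts of large returns are due to \citet{AJ09}, \citet{JKLM12} and \citet{Bu16}. Our minimax formulation over bounded classes of semimartingales follows \citet{JR14}. The error criterion is that of \citet{Hu68}, and matching a linear estimator with a hardest pair of hypotheses is the method of \citet{Do94}; see also \citet{AK18}. We know of no earlier optimality theory for an unrestricted drift process over a fixed span, nor of exact minimax constants for volatility functionals in its presence.

Section~\ref{sec:spot} describes the model and treats the joint occupation measure. Section~\ref{sec:fun} contains the limit theory and the optimality results. Section~\ref{sec:end} concludes. Proofs are in the appendix.

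\section{Spot drift and volatility in pure-jump models}\label{sec:spot}

Section~\ref{sec:set} fixes the model, and Section~\ref{sec:gc} recovers both coefficient paths. We write $\Phi$ for the standard normal distribution function and $x\lesssim y$ for $x\le Cy$ with a constant $C$. Limits are taken as $n\to\infty$.

\subsection{The settings}\label{sec:set}

On a filtered probability space, let
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_{s-}\,dZ_s,\qquad t\in[0,1].
\end{equation}
Here $b$ is progressively measurable, and $\sigma$ is positive, adapted and c\`adl\`ag. The driver $Z$ is a L\'evy process relative to the filtration, with $\E e^{\mathrm i\xi Z_t}=e^{-t|\xi|^\beta/2}$ and $\beta\in(1,2)$. Its L\'evy measure is
\[
\nu(dy)=c|y|^{-1-\beta}dy,\qquad c\equiv\Gamma(1+\beta)\sin(\pi\beta/2)/(2\pi),
\]
and $\nu(f)\equiv\int f\,d\nu$. We observe $\Delta_i^nX\equiv X_{i\Delta}-X_{(i-1)\Delta}$ for $1\le i\le n$, where $\Delta\equiv1/n$. It is convenient to measure volatility by $a_t\equiv\sigma_t^\beta$.

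\begin{assumption}\label{as}
For constants $K>0$ and $H>1$ and all $s,t\in[0,1]$: (i) $|b_t|\le K$ and $H^{-1}\le a_t\le H$; (ii) $\E|a_t-a_s|^2\le H|t-s|$.
\end{assumption}

Let $\cS$ be the class of all models \eqref{eq:model}, on any filtered space, that satisfy Assumption~\ref{as} with given $\beta,K,H$. This is the localized form of Assumption~1 in \citet{CLXY26}, with their H\"older exponent equal to $1/2$. The dependence among $b$, $\sigma$ and $Z$ is unrestricted.

\subsection{A Glivenko--Cantelli theorem for the joint occupation measure}\label{sec:gc}

Let $\chi\in C_b^3$ be odd, with $\chi(y)=y$ on $[-1,1]$, and put $u=n^{-1/4}$. Divide the returns into blocks of size $k_n$, adding any leftover returns to the last block. For $t$ in a block $I$ of duration $|I|$, set
\[
\widetilde b_t\equiv\frac u{|I|}\sum_{i\in I}\chi(\Delta_i^nX/u),\qquad
\widetilde\sigma_t^{\,\beta}\equiv\frac{u^\beta}{\nu(\chi^2)|I|}\sum_{i\in I}\chi^2(\Delta_i^nX/u).
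\]

\begin{theorem}\label{th:gc}
Suppose that $b$, $\sigma$ and $1/\sigma$ are locally bounded, that $k_n/n\to0$, and that $k_n/n^{(2+\beta)/4}\to\infty$. Then
\[
\int_0^1\big(|\widetilde b_t-b_t|^2+|\widetilde\sigma_t-\sigma_t|^2\big)dt\xrightarrow{\PP}0 .
\]
If $F(x,y)\equiv\int_0^1\mathbf1_{\{b_t\le x,\,\sigma_t\le y\}}dt$ is almost surely continuous, then also
\[
\sup_{x,y}\Big|\int_0^1\mathbf1_{\{\widetilde b_t\le x,\,\widetilde\sigma_t\le y\}}dt-F(x,y)\Big|\xrightarrow{\PP}0 .
\]
\end{theorem}

In particular, the occupational correlation between expected return and volatility is consistently estimable whenever it is defined. The reason is that the noise left after capping the jumps at $u$ has variance of order $u^{2-\beta}$, which vanishes. No such result holds for $\beta=2$, where different constant drifts give equivalent laws.

\section{Optimal estimation of integrated functionals}\label{sec:fun}

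Let $\cW$ be the class of functions $w:[0,\infty)\to[-1,1]$ with Lipschitz constant at most one. We consider two kinds of targets,
\[
\theta=\mathbb FG\equiv\int_0^1G(a_t)\,dt\quad(w\equiv G'\in\cW),\qquad
\theta=\mathbb Bw\equiv\int_0^1w(a_t)\,b_t\,dt\quad(w\in\cW).
\]
We call them volatility and drift functionals, and we call $w$ the weight. Up to a constant factor they cover \eqref{eq:targets} for every $g\in C^2(0,\infty)$, since $a$ stays in a compact set. Section~\ref{sec:clt} gives the limit theory, Section~\ref{sec:sharp} proves optimality, and Section~\ref{sec:smooth} considers more regular drifts.

\subsection{The estimators and their limit distribution}\label{sec:clt}

The two transformations that turn out to be optimal are
\[
\varphi(y)\equiv\big(1-1/|y|\big)_+,\qquad
\psi(y)\equiv\begin{cases}y,&|y|\le1,\\ 1/y,&|y|>1,\end{cases}
\]
with $\varphi(0)=0$. Neither depends on $\beta$. The function $m(s)\equiv\E\varphi(Z_s)$ has a positive derivative and maps $[0,\infty)$ onto $[0,1)$.

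The first step is a pilot estimate of $a_{(i-1)\Delta}$. Put $\bar u\equiv n^{-3/(2\beta+2)}$, $h_n\equiv\bar u^{\beta/2}$ and $l_n\equiv\lceil nh_n\rceil$. Let $\wh a_i\equiv1$ for $i\le l_n$, and otherwise
\begin{equation}\label{eq:pilot}
\wh a_i\equiv\min\bigg\{\frac{\bar u^\beta}\Delta\,m^{-1}\Big(\frac1{l_n}\sum_{j=i-l_n}^{i-1}\varphi(\Delta_j^nX/\bar u)\Big),\ \log n\bigg\}.
\end{equation}
For the second step, choose $\varpi\in(0,2/(\beta+2)]$ and a Lipschitz function $U$ on $[0,\infty)$ that is bounded above and away from zero. Set
\[
u_i\equiv U(\wh a_i)n^{-\varpi},\qquad\rho_i\equiv\Delta u_i^{-\beta},\qquad D\equiv\nu(1-\psi')=\frac{4c(\beta+1)}{\beta(\beta+2)} .
\]
The estimator $\wh\theta_n$ is, in the two cases,
\begin{align}
\wh{\mathbb F}_nG&\equiv\Delta\sum_{i=1}^n\bigg[G(\wh a_i)+G'(\wh a_i)\,\frac{\varphi(\Delta_i^nX/u_i)-m(\rho_i\wh a_i)}{\rho_i\,m'(\rho_i\wh a_i)}\bigg],\label{eq:F}\\
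\wh{\mathbb B}_nw&\equiv\sum_{i=1}^nw(\wh a_i)\big(1+\tfrac12D\rho_i\wh a_i\big)\,u_i\,\psi(\Delta_i^nX/u_i).\label{eq:B}
\end{align}
Neither estimator uses $K$ or $H$. Their rates, variances and largest biases are described by the following quantities.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{ccc}
\toprule
&Volatility functional&Drift functional\\
\midrule
$r_n$&$n^{-\beta\varpi/2}$&$n^{-(2-\beta)\varpi/2}$\\
$\mathsf v(a)$&$\dfrac{\beta(\beta+1)}{c(\beta+2)}\,aU(a)^\beta$&$\dfrac{8c}{4-\beta^2}\,aU(a)^{2-\beta}$\\
$\mathsf b(a)$&$\dfrac{K\beta(\beta+1)}{2(\beta+2)}\,aU(a)^{-1}$&$\dfrac{3Kc(\beta+1)}{\beta(\beta+2)}\,aU(a)^{-\beta}$\\[4pt]
\bottomrule
\end{tabular}
\end{center}
Further, let
\[
\mathsf V(w)\equiv\int_0^1w(a_t)^2\mathsf v(a_t)\,dt,\qquad
\mathsf B(w)\equiv\int_0^1|w(a_t)|\mathsf b(a_t)\,dt,\qquad
\gamma_n\equiv n^{(\beta+2)\varpi/2-1}\le1 .
\]

\begin{theorem}\label{th:clt}
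For drift functionals, suppose that $\beta\ge4/3$, or else restrict $\cW$ to constant functions. Then $r_n^{-1}(\wh\theta_n-\theta)=M_n(w)+R_n(w)$, where:
\begin{enumerate}
\item[(i)] $\sup_{\cS}\E M_n(w)^2=O(1)$, and $\sup_{\cS}\E\sup_{w\in\cW}\big(|R_n(w)|-\gamma_n\mathsf B(w)\big)_+\to0$.
\item[(ii)] Fix the filtered space, $Z$ and $\sigma$, and let the drift vary arbitrarily with $n$, subject to Assumption~\ref{as}. Then $M_n$ converges stably in law in $\ell^\infty(\cW)$ to
\[
w\mapsto\int_0^1w(a_t)\,\mathsf v(a_t)^{1/2}\,dW_t,
\]
where $W$ is a Brownian motion independent of the original space.
\end{enumerate}
\end{theorem}

If $\varpi<2/(\beta+2)$, then $\gamma_n\to0$ and we have a centered functional central limit theorem. By stopping, it extends to processes that satisfy Assumption~\ref{as} only locally. At $\varpi=2/(\beta+2)$, the largest bias has the same order as the standard deviation. Let $\wh{\mathsf V}$ and $\wh{\mathsf B}$ be the Riemann sums obtained by substituting $\wh a_i$ for $a_t$ in $\mathsf V(w)$ and $\mathsf B(w)$.

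\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{th:clt}(ii), suppose that $\mathsf V(w)>0$ almost surely. Then the interval
$\wh\theta_n\pm r_n\big(\Phi^{-1}(1-\alpha/2)\wh{\mathsf V}^{1/2}+\gamma_n\wh{\mathsf B}\big)$
has asymptotic coverage at least $1-\alpha$, uniformly over all drifts bounded by $K$.
\end{corollary}

The choice $\varpi=1/2$ is admissible for every $\beta$. It gives a statistic that can be computed from the returns alone.

\begin{corollary}\label{cor:t}
Let Assumption~\ref{as} hold, and put $y_i\equiv u\psi(\Delta_i^nX/u)$ with $u=Un^{-1/2}$ for a constant $U>0$. For every $\beta\in(1,2)$,
\[
\frac{\sum_iy_i-\int_0^1b_t\,dt}{(\sum_iy_i^2)^{1/2}}\xrightarrow{\ d\ }N(0,1),
\]
and the denominator is of order $n^{-(2-\beta)/4}$ in probability.
\end{corollary}

\begin{example}[Risk--return trade-off]
Let $\beta\ge4/3$, and let $w\in C_b^2$ equal $a^{1/\beta}$ on $[H^{-1},H]$. The slope in the occupational regression of $b$ on $\sigma$ is
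\[
\frac{\mathbb Bw-\mathbb B1\cdot\mathbb Fw}{\mathbb F(w^2)-(\mathbb Fw)^2}.
\]
Suppose the denominator is positive and $\varpi<2/(\beta+2)$. By Theorem~\ref{th:clt} and the delta method, the plug-in slope is asymptotically mixed normal at rate $n^{-(2-\beta)\varpi/2}$. The volatility functionals converge faster and do not contribute to the limit. The regression need not be correctly specified.
\end{example}

\subsection{The exact minimax risk}\label{sec:sharp}

Now take $\varpi=2/(\beta+2)$. Thus $r_n=n^{-\beta/(2+\beta)}$ for volatility functionals and $r_n=n^{-(2-\beta)/(2+\beta)}$ for drift functionals. Fix a deterministic path $a^0:[0,1]\to(H^{-1},H)$ with Lipschitz constant less than $H^{1/2}$. Let $\cS_n(a^0)$ consist of the models in $\cS$ with $\sup_t|a_t-a_t^0|\le1/\log n$. For an estimator $T_n$ and $x>0$, define
\[
\mathcal R_n(T_n,x)\equiv\sup_{\cS_n(a^0)}\max\big\{\PP(T_n-\theta>xr_n),\ \PP(T_n-\theta<-xr_n)\big\}.
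\]
In the next table, the second row determines $\tau>0$ from $x$. The last two rows then define $z>0$ and the threshold function near the range of $a^0$.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{ccc}
\toprule
&Volatility functional&Drift functional\\
\midrule
$J$&$\int_0^1|w(a^0_t)|^{(\beta+2)/(\beta+1)}a_t^0\,dt$&$\int_0^1|w(a^0_t)|^{(\beta+2)/2}a_t^0\,dt$\\
$x$&$\dfrac{K(\beta+1)J}{2\tau}$&$\dfrac{3Kc(\beta+1)J}{\beta(2-\beta)\tau^\beta}$\\
$z^2$&$\dfrac{K^2c(\beta+1)J}{\beta(\beta+2)\tau^{\beta+2}}$&$\dfrac{9K^2c(\beta+1)^2J}{2(4-\beta^2)\tau^{\beta+2}}$\\
$U(a)$&$\tau|w(a)|^{-1/(\beta+1)}$&$\tau|w(a)|^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{th:sharp}
Suppose that $w$ has no zero on the range of $a^0$. For a drift functional, suppose also that $w$ is constant or $\beta\ge4/3$. Then, for every $x>0$,
\[
\lim_n\ \inf_{T_n}\mathcal R_n(T_n,x)=\lim_n\mathcal R_n(\wh\theta_n,x)=\Phi(-z).
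\]
The infimum is over all estimators, and $\wh\theta_n$ is \eqref{eq:F} or \eqref{eq:B} with the tabulated $U$.
\end{theorem}

Together with Theorem~\ref{th:clt}(i), this shows that $r_n$ is also the minimax rate over $\cS$. Near the range of $a^0$, the optimal threshold depends on that path only through the scalar $\tau$. A different $\tau$ leaves the rate and the validity of Corollary~\ref{cor:ci} intact.

The rates have a simple explanation. A fraction of order $\Delta u^{-\beta}$ of the sampling intervals contain a jump larger than $u$. A bounded drift acting after such a jump changes the return by a relative amount $\Delta/u$. There are about $u^{-\beta}$ such returns, so the change cannot be detected reliably when $(\Delta/u)^2u^{-\beta}\lesssim1$. The critical level is $u=n^{-2/(\beta+2)}$. At this level the drift can conceal an amount $\Delta u^{-\beta}$ of its own integral, or imitate a change in volatility of size $\Delta/u$.

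\begin{example}[Power variations]
Let $\sigma\equiv1$ and $0<p<\beta$. In each interval, let $b=0$ on the first half. On the second half, let $b$ be $K$ times the sign of the first half's return. Then
\[
\E|\Delta^{-1/\beta}\Delta_i^nX|^p=\E\mu\big(|Z_{1/2}|+K\Delta^{1-1/\beta}/2\big),\qquad\mu(y)\equiv\E|y+Z_{1/2}|^p .
\]
On $[0,\infty)$, the function $\mu$ is smooth, unbounded and, by unimodality, nondecreasing. Fatou's lemma shows that the power variation estimator of $\int\sigma_t^p\,dt$ has bias at least of order $n^{-(1-1/\beta)}$. Since $1-1/\beta<\beta/(2+\beta)$, it misses the minimax rate for every $p\in(0,\beta)$.
\end{example}

\subsection{Regular drifts and the root-$n$ rate}\label{sec:smooth}

Let $\cS_0\equiv\cS$. For $\lambda>0$, let $\cS_\lambda$ be the subclass on which $\E|b_t-b_s|^2\le H|t-s|^{2\lambda}$ for all $s,t$.

\begin{theorem}\label{th:smooth}
Let $0\le\lambda\le1/\beta-1/2$, and define $r_n$ as in Section~\ref{sec:clt} with
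\[
\varpi=\max\{2/(\beta+2),\ 1/2+\lambda\}.
\]
Suppose that $w$ is not identically zero on $[H^{-1},H]$.
\begin{enumerate}
\item[(i)] For any estimators $T_n$ and any positive $\omega_n\to0$, there is a model in $\cS_\lambda$, not depending on $n$, such that
\[
\limsup_n\PP(|T_n-\theta|>\omega_nr_n)\ge1/2 .
\]
Its drift is continuous, and its volatility is deterministic and Lipschitz.
\item[(ii)] For volatility functionals, and for drift functionals when $\beta\ge4/3$, there are estimators with $\sup_{\cS_\lambda}\E|T_n-\theta|=O(r_n)$.
\end{enumerate}
\end{theorem}

At $\lambda=1/\beta-1/2$, the two rates are $n^{-1/2}$ and $n^{1/2-1/\beta}$. These are the rates for constant coefficients \citep{AJ08}, so further regularity does not improve them. Thus a smooth nonconstant volatility functional is root-$n$ estimable on $\cS_\lambda$ if and only if $\lambda\ge1/\beta-1/2$.

\section{Concluding remarks}\label{sec:end}

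Under a symmetric stable driver, a fixed span of data identifies the expected return as well as the volatility. With a bounded drift and volatility that is $1/2$-H\"older in mean square, the same mechanism sets the optimal precision for both, and the optimal procedures have closed forms.

The reading of $b$ as an expected return relies on the symmetry in \eqref{eq:model}. If a component with finitely many asymmetric jumps were added, its mean could not be learned over a fixed span. We have not treated rough volatility, exact constants for unknown $\beta$, or limit laws for occupation times and quantiles. For $\beta<4/3$, our bounds for drift functionals are shown to match only for constant weights and $\varpi=2/(\beta+2)$.

\appendix
\section{Proofs}

Constants may depend on $\beta,K,H$ and on fixed auxiliary functions. Order symbols are uniform over $\cS$, and $n$ is large.

\subsection{Preliminaries}

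Let $p_s$, $P_s$ and $L$ be the density, semigroup and generator of $Z$. By scaling, $p_s(y)=|y|^{-1}Q(s|y|^{-\beta})$, where
\[
Q(r)\equiv p_r(1)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{\mathrm i\xi-r\xi^\beta/2}\,d\xi .
\]
Rotating the contour to $\arg\xi=\pi/4$ shows that each derivative of $Q$ is bounded on $[0,\infty)$, with $Q(0)=0$ and $Q'(0)=c$. Since $p_1$ is smooth and positive, it follows that
\begin{equation}\label{eq:dens}
p_s(y)\lesssim s|y|^{-1-\beta},\qquad|yp_s'(y)|+|s\partial_sp_s(y)|+|s^2\partial_s^2p_s(y)|\lesssim p_s(y).
\end{equation}
Moreover, as $s\to0$, locally uniformly in $y\ne0$,
\begin{equation}\label{eq:denslim}
p_s(y)/s\to c|y|^{-1-\beta},\qquad-yp_s'(y)/p_s(y)\to\beta+1 .
\end{equation}
The same representation shows that $m''$ is bounded and $m'(0)=\nu(\varphi)$. Direct integration gives
\begin{equation}\label{eq:int}
\begin{gathered}
\nu(\varphi)=\frac{2c}{\beta(\beta+1)},\qquad\nu(\varphi^2)=\frac{4c}{\beta(\beta+1)(\beta+2)},\\
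\nu(|\varphi'|)=\frac{2c}{\beta+2},\qquad\nu(\psi^2)=\frac{8c}{4-\beta^2}.
\end{gathered}
\end{equation}

Consider the $i$th sampling interval and a threshold $u$ known at its start. Suppose that $u$ lies between two constant multiples of $n^{-\varpi}$, where for now $0<\varpi\le1/\beta$. Put
\[
Y_t\equiv(X_{(i-1+t)\Delta}-X_{(i-1)\Delta})/u,\qquad\varepsilon\equiv\Delta/u,\qquad\rho\equiv\Delta u^{-\beta}.
\]
Note that $\varepsilon\le\rho$. In one-interval calculations, $b_t$ and $a_t$ denote the values at time $(i-1+t)\Delta$, and $\E_0$ is expectation given $\mathcal F_{(i-1)\Delta}$.

For $g\in C_b^2$, the compensator of $g(Y)$ has density $\varepsilon b_tg'(Y_t)+\rho a_tLg(Y_t)$. Taking $g(y)=1-e^{-y^2}$ gives
\begin{equation}\label{eq:small}
\E_0(Y_t^2\wedge1)\lesssim\rho,\qquad t\le1 .
\end{equation}
If $g\in C_b^3$, then $g'$ and $Lg$ are bounded and Lipschitz. Hence \eqref{eq:small} yields
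\begin{equation}\label{eq:smooth}
\E_0g(Y_t)=g(0)+\int_0^t\E_0\big[\varepsilon b_rg'(0)+\rho a_rLg(0)\big]dr+O(\rho^{3/2}).
\end{equation}
These two bounds use only Assumption~\ref{as}(i).

\begin{lemma}\label{lem:one}
Let Assumption~\ref{as} hold and $\varpi<1/\beta$. Let $f\in\{\varphi,\psi\}$ and $d\equiv f'-f'(0)$.
\begin{enumerate}
\item[(a)] $\E_0\varphi(Y_1)=m(\rho a_0)+O_{L^2}(\varepsilon\rho+\rho^{1/\beta}\Delta^{1/2})$.
\item[(b)] The conditional variance of $f(Y_1)$ is $O(\rho)$ and equals $\rho a_0\nu(f^2)+o_{L^1}(\rho)$.
\item[(c)] If $\varpi\le2/(\beta+2)$, then
\[
\E_0f(Y_1)=P_{\rho a_0}f(0)+\varepsilon\int_0^1\big[f'(0)+\rho a_0(1-t)\nu(d)\big]\E_0b_t\,dt+\Theta+o_{L^1}\big((\rho\Delta)^{1/2}\big),
\]
where $|\Theta|\le\frac12K\varepsilon\rho a_0\nu(|d|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s(t)\equiv\rho a_0(1-t)$ and $v_t\equiv P_{s(t)}f$. Apply It\^o's formula to $v_t(Y_t)$ and let $t\uparrow1$. This gives
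\begin{equation}\label{eq:ito}
f(Y_1)=P_{\rho a_0}f(0)+\varepsilon\int_0^1b_tv_t'(Y_t)\,dt+\rho\int_0^1(a_t-a_0)Lv_t(Y_t)\,dt+N .
\end{equation}
Here $N$ is an integral against the compensated jump measure of $Z$. Its integrand at a jump of size $y$ is $O(|y|/u\wedge1)$, because $f$ is bounded and Lipschitz.

We have $LP_sf(y)=\partial_s\E f(y+s^{1/\beta}Z_1)$ and $\E|Z_1|<\infty$, so $|LP_sf|\lesssim s^{1/\beta-1}$. The third term in \eqref{eq:ito} is therefore $O(\rho^{1/\beta})$, and it is $O_{L^2}(\rho^{1/\beta}\Delta^{1/2})$.

Next, $v_t'=f'(0)+P_{s(t)}d$. The function $d$ is bounded and vanishes on $(-1,1)$, so $|P_sd(y)|\lesssim s+y^2\wedge1$. With \eqref{eq:small}, this proves (a). It also shows that $(\E_0f(Y_1))^2\lesssim\rho^{2/\beta}=o(\rho)$.

For (b), the bound follows from \eqref{eq:small}. For the limit, bracket $f^2$ between two $C_b^3$ functions that equal $f^2$ near zero and have arbitrarily close $\nu$-integrals. Then apply \eqref{eq:smooth}.

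For (c), fix $\iota>0$. The function $d$ is uniformly continuous on each component of $\{|y|>1\}$. So there are $y_0>0$ and $g\in C_b^3$, vanishing near zero, such that
\[
g(y)\ge\sup_{|y'|\le y_0}|d(y+y')|,\qquad\nu(g)\le\nu(|d|)+\iota .
\]
Then $|P_sd|\le g+C_\iota s$. By \eqref{eq:dens}, \eqref{eq:denslim} and dominated convergence, $P_sd(y)/s\to\nu(d)$ as $(s,y)\to(0,0)$. Hence, for small $s$ and all $y$,
\[
|P_sd(y)-s\nu(d)|\le g(y)+\iota s+C_\iota s(y^2\wedge1).
\]
Now \eqref{eq:small} and \eqref{eq:smooth} give
\[
\Big|\int_0^1\E_0\big[b_t\{P_{s(t)}d(Y_t)-s(t)\nu(d)\}\big]dt\Big|
\le K\rho\,\nu(g)\int_0^1\!\!\int_0^t\E_0a_r\,dr\,dt+C\iota\rho+C_\iota\rho^{3/2}.
\]
Since $\iota$ is arbitrary, the left side exceeds $\frac12K\rho a_0\nu(|d|)$ by at most $o_{L^1}(\rho)$. Finally, $\varpi\le2/(\beta+2)$ implies $\varepsilon\rho\lesssim(\rho\Delta)^{1/2}$, and $\beta<2$ implies $\rho^{1/\beta}=o(\rho^{1/2})$. Taking conditional expectations in \eqref{eq:ito} proves (c).
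\end{proof}

\subsection{Proof of Theorem~\ref{th:gc}}

By stopping, we may suppose that Assumption~\ref{as}(i) holds. Let $\bar b$ and $\bar a$ be the block averages of $b$ and $a$. Apply \eqref{eq:smooth} to $\chi$ and $\chi^2$, noting that $L\chi(0)=0$ and $L(\chi^2)(0)=\nu(\chi^2)$. Split each block error into conditional means and martingale differences, and bound the latter by \eqref{eq:small}. This gives
\[
\E|\widetilde b_t-\bar b_t|^2\lesssim\frac{u^{2-\beta}}{k_n\Delta}+\frac{u^2\rho^3}{\Delta^2},\qquad
\E|\widetilde\sigma_t^{\,\beta}-\bar a_t|^2\lesssim\frac{u^\beta}{k_n\Delta}+\rho .
\]
Here $u^2\rho^3/\Delta^2=n^{-3(2-\beta)/4}$, so both bounds tend to zero.

Block averaging is a contraction on $L^2[0,1]$ and converges to the identity on continuous functions. Hence $(\bar b,\bar a)\to(b,a)$ in $L^2[0,1]$ on every path. Also $|\widetilde\sigma-\sigma|\le a^{1/\beta-1}|\widetilde\sigma^\beta-a|$ by concavity. This proves the first claim.

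Every subsequence thus has a further subsequence along which the joint occupation measures converge weakly, almost surely. P\'olya's theorem gives the second claim.\qed

\subsection{Proofs of Theorem~\ref{th:clt} and its corollaries}

Write $a_i^-\equiv a_{(i-1)\Delta}$, and $\E_{i-1}$ for expectation given $\mathcal F_{(i-1)\Delta}$.

\emph{Step 1: the pilot.} Let $\bar\rho\equiv\Delta\bar u^{-\beta}$ and $\bar\varepsilon\equiv\Delta/\bar u$. Since $3/(2\beta+2)<1/\beta$, we have $\bar\rho\log n\to0$. So $m'$ is bounded above and away from zero on $[0,\bar\rho\log n]$.

By Lemma~\ref{lem:one}(a,b), the $L^2$ distance between the average in \eqref{eq:pilot} and $m(\bar\rho a_i^-)$ is at most a constant times
\[
(\bar\rho/l_n)^{1/2}+\bar\varepsilon\bar\rho+\bar\rho^{1/\beta}\Delta^{1/2}+\bar\rho h_n^{1/2}.
\]
The third term is at most the first. Also $(l_n\bar\rho)^{-1}\le h_n$ and $\bar\varepsilon^2=n^{-(2\beta-1)/(\beta+1)}\le h_n$. Dividing by $\bar\rho$ and including the first $l_n$ indices, we obtain
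\begin{equation}\label{eq:mse}
\Delta\sum_i\E|\wh a_i-a_i^-|^2\lesssim h_n=n^{-3\beta/(4\beta+4)}.
\end{equation}
For every $\beta<2$ we have $h_n=o(n^{-\beta/(\beta+2)})$. For $\beta\ge4/3$ we also have $h_n^{1/2}=o(n^{-(2-\beta)/(2+\beta)})$.

\emph{Step 2: the remainder.} In the volatility and drift cases respectively, let
\[
A_i\equiv\frac{\Delta\,\varphi(\Delta_i^nX/u_i)}{\rho_im'(\rho_i\wh a_i)},\qquad
A_i\equiv\big(1+\tfrac12D\rho_i\wh a_i\big)u_i\psi(\Delta_i^nX/u_i).
\]
Put $\xi_i\equiv r_n^{-1}(A_i-\E_{i-1}A_i)$ and $M_n(w)\equiv\sum_iw(\wh a_i)\xi_i$. Note that $\rho_i\wh a_i\to0$ uniformly. All bounds in this step hold simultaneously for $w\in\cW$.

In the volatility case, $\varphi'(0)=\nu(\varphi')=0$. Use Lemma~\ref{lem:one}(c), and expand $m$ and $G$ around the pilot. The conditional mean of the bracket in \eqref{eq:F} is
\[
G(a_i^-)+O(|\wh a_i-a_i^-|^2)+\frac{w(\wh a_i)\Theta_i}{\rho_im'(\rho_i\wh a_i)}+o_{L^1}(r_n).
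\]
The third term is bounded in absolute value by
\[
(1+o(1))\,|w(\wh a_i)|\,\frac{K\nu(|\varphi'|)}{2\nu(\varphi)}\,\frac{a_i^-}{U(\wh a_i)}\,\gamma_nr_n .
\]
The Riemann sum of $G(a_i^-)$ differs from $\mathbb FG$ by $O_{L^1}(\Delta^{1/2})=o_{L^1}(r_n)$. The claim on $R_n$ now follows from \eqref{eq:int} and \eqref{eq:mse}.

In the drift case, $P_s\psi(0)=0$, $\psi'(0)=1$ and $\nu(d)=-\nu(|d|)=-D$. In one-interval notation, Lemma~\ref{lem:one}(c) gives
\[
\E_{i-1}A_i=\Delta\int_0^1\E_0b_t\,dt+\Delta D\rho_ia_i^-\int_0^1(t-\tfrac12)\E_0b_t\,dt+u_i\Theta_i+e_i .
\]
Here $\sum_i\E|e_i|=o(r_n)$, by \eqref{eq:mse} and the identity $\rho_i=U(\wh a_i)^{-\beta}\gamma_nr_n$. The two middle terms together are at most $(\frac14+\frac12)K\Delta D\rho_ia_i^-$ in absolute value. This produces $\mathsf b$.

Removing the conditional expectations from the first terms changes their weighted sum by a weighted sum of martingale differences, each of size $O(\Delta)$. Write $w(\wh a_i)=w(0)+\int_0^{\log n}w'(y)\mathbf1_{\{y<\wh a_i\}}dy$. The supremum of this change over $\cW$ is then $O_{L^1}(n^{-1/2}\log n)=o_{L^1}(r_n)$. Replacing $w(\wh a_i)$ by $w(a_t)$ costs $O_{L^1}(h_n^{1/2})$, and costs nothing if $w$ is constant. By Step 1, the claim on $R_n$ follows.

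\emph{Step 3: finite-dimensional convergence.} Put $u\equiv n^{-\varpi}$. In both cases $|\xi_i|\lesssim u^{\beta/2}\to0$ and $\E_{i-1}\xi_i^2\lesssim\Delta$, which completes (i). By Lemma~\ref{lem:one}(b), \eqref{eq:int} and \eqref{eq:mse}, uniformly over $\cS$,
\begin{equation}\label{eq:var}
\E\Big|\sum_{i\le nt}w(\wh a_i)^2\,\E_{i-1}\xi_i^2-\int_0^tw(a_s)^2\mathsf v(a_s)\,ds\Big|\to0 .
\end{equation}
We apply Theorem~IX.7.28 of \citet{JS03} with reference martingale zero. It gives stable convergence to a centered conditionally Gaussian limit under three conditions: convergence of the conditional variances, the Lindeberg condition, and
\[
\sum_{i\le nt}w(\wh a_i)\,\E_{i-1}[\xi_i\,\Delta_i^nN']\xrightarrow{\PP}0\quad\text{for every bounded martingale }N'.
\]
Only the last remains to be checked.

By \eqref{eq:ito}, $\xi_i$ is a compensated jump integral plus an error. The second moments of the errors sum to $O((\varepsilon^2+\rho^{2/\beta})/\rho)=o(1)$, so they are negligible by the Cauchy--Schwarz inequality. The integrand is bounded by a multiple of $E_n(y)\equiv u^{\beta/2}(|y|/u\wedge1)$.

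Let $\delta\in L^2(\PP\otimes dt\otimes\nu)$ be the integrand in the projection of $N'$ on the compensated jump measure of $Z$. The expected absolute value of the remaining sum is at most $C\,\E\iint E_n|\delta|\,d\nu\,dt$. The functions $E_n$ have constant norm in $L^2(\nu)$ and tend to zero pointwise, so they tend to zero weakly. The bound therefore vanishes. Linearity in $w$ gives joint convergence.

\emph{Step 4: tightness.} Let $[a]$ be $a\wedge2H$ rounded down to a multiple of $\iota>0$. Then
\[
w(\wh a_i)-w([\wh a_i])=\int w'(y)\mathbf1_{\{[\wh a_i]<y\le\wh a_i\}}\,dy .
\]
By orthogonality of the $\xi_i$,
\begin{align*}
\E\sup_{w\in\cW}\Big|M_n(w)-\sum_iw([\wh a_i])\xi_i\Big|
&\lesssim\int_0^{\log n}\Big(\Delta\sum_i\PP([\wh a_i]<y\le\wh a_i)\Big)^{1/2}dy\\
&\lesssim\iota^{1/2}+h_n^{1/2}\log n .
\end{align*}
We used the Cauchy--Schwarz inequality on $[0,2H]$ and \eqref{eq:mse} beyond it. The approximating process is a linear combination of finitely many evaluations of $w$, with tight coefficients. So $M_n$ is asymptotically tight, and (ii) follows.

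\emph{The corollaries.} By \eqref{eq:mse}, $\wh{\mathsf V}$ and $\wh{\mathsf B}$ are consistent. Stable convergence gives $M_n(w)/\wh{\mathsf V}^{1/2}\to N(0,1)$ along every sequence of drifts. With (i), this proves Corollary~\ref{cor:ci}.

For Corollary~\ref{cor:t}, repeat Steps 2 and 3 with $w\equiv1$ and $A_i=y_i$. The remainder is $O(\gamma_n)+o_{L^1}(1)$, and $\gamma_n\to0$ because $1/2<2/(\beta+2)$. The conditional means of $r_n^{-2}y_i^2$ sum to $\mathsf V(1)+o_{L^1}(1)$, and their conditional variances sum to $O(u^\beta)$. Hence $r_n^{-2}\sum_iy_i^2\to\mathsf V(1)$ in probability.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}

\emph{Upper bound.} Take any sequence of models in $\cS_n(a^0)$. Then $\mathsf V(w)$ and $\mathsf B(w)$ converge to their deterministic values $\mathsf V^0$ and $\mathsf B^0$ at $a^0$. By \eqref{eq:var} and the martingale central limit theorem, $M_n(w)\to N(0,\mathsf V^0)$. Theorem~\ref{th:clt}(i) gives
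\[
\limsup_n\mathcal R_n(\wh\theta_n,x)\le\Phi\big(-(x-\mathsf B^0)/\sqrt{\mathsf V^0}\big).
\]
Substituting the tabulated $U$, we find in the volatility and drift cases respectively
\[
\big(\mathsf B^0,\ z\sqrt{\mathsf V^0}\big)=\frac x{\beta+2}\,(\beta,\ 2),\qquad
\big(\mathsf B^0,\ z\sqrt{\mathsf V^0}\big)=\frac x{\beta+2}\,(2-\beta,\ 2\beta).
\]
In both cases the bound equals $\Phi(-z)$.

\medskip
\emph{The least favorable drifts.} Define an even function $\eta_\psi$ and an odd function $\eta_\varphi$ by
\[
\eta_\psi(y)\equiv\begin{cases}\dfrac{(\beta+1)y^2-2y^{\beta+1}}{\beta-1},&0\le y\le1,\\[6pt]1,&y>1,\end{cases}\qquad
\eta_\varphi(y)\equiv\begin{cases}y^{\beta+1}/\beta,&0\le y\le1,\\[2pt](\beta+1)y/\beta-1,&y>1.\end{cases}
\]
Both are $C^1$. For $f\in\{\varphi,\psi\}$, direct calculation gives
\begin{equation}\label{eq:dual}
-\eta_f'(y)+(\beta+1)\frac{\eta_f(y)}y=(\beta+1)f(y),\qquad|\eta_f'(y)|+\Big|\frac{\eta_f(y)}y\Big|\lesssim|y|\wedge1 .
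\end{equation}
Moreover, $0\le\eta_\psi\le1$ and $\nu(\eta_\psi)=4c(\beta+1)/(\beta(2-\beta))$. The function $\zeta_\varphi(y)\equiv(\beta+1)y/\beta-\eta_\varphi(y)$ satisfies $|\zeta_\varphi|\le1$.

We use the following special case of the superposition principle of \citet[Theorem~1.5]{RXZ20}. Let $B(t,y)$ be bounded and measurable, and let $s>0$. Suppose that probability measures $q_t$ satisfy
\begin{equation}\label{eq:fp}
q_t(g)=g(0)+\int_0^tq_r\big(sLg+B(r,\cdot)g'\big)\,dr\qquad\text{for all }g\in C_c^2 .
\end{equation}
Then the corresponding martingale problem has a solution $Y$ with marginals $q_t$. The process $Y_t-\int_0^tB(r,Y_r)\,dr$ then has the deterministic characteristics of $(Z_{st})_t$. It is therefore a L\'evy process with that law, relative to the filtration of $Y$.

\begin{lemma}\label{lem:fb}
Let $\zeta\in C^1$ have $\zeta'(y)$ and $\zeta(y)/y$ bounded. Let $k$ be bounded and measurable on $[0,1]$, and let $s>0$. Define
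\[
\Lambda_r\equiv-\frac{(\zeta p_r)'}{p_r},\qquad\Gamma^\zeta(y)\equiv\int_0^1k(t)\,\E[\Lambda_{st}(Z_{st})\mid Z_s=y]\,dt .
\]
\begin{enumerate}
\item[(a)] $|\Gamma^\zeta|\lesssim\|k\|_\infty$. If $\zeta$ is bounded and $\|k\|_\infty$ is small, there is a weak solution of $dY_t=B(t,Y_t)\,dt+dZ_{st}$, $Y_0=0$, such that $B(t,y)=k(t)\zeta(y)(1+O(\|k\|_\infty))$. Its endpoint $Y_1$ has density $p_s(1+\Gamma^\zeta)$, and $\E B(t,Y_t)=k(t)\E\zeta(Z_{st})$. The constants do not depend on $s$.
\item[(b)] For $f\in\{\varphi,\psi\}$, as $s\to0$,
\[
\|\Gamma^{\eta_f}\|_{L^2(p_s)}\le(1+o(1))(\beta+1)\big(s\nu(f^2)\big)^{1/2}\int_0^1t|k(t)|\,dt .
\]
\item[(c)] If $\zeta(y)=y$ and $k$ is constant, then $p_s\Gamma^\zeta=\frac12k\beta s\,\partial_sp_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:dens}, $\Lambda_r$ is bounded uniformly in $r$, and $\int\Lambda_rp_r=0$. Put
\[
q_t\equiv p_{st}+\int_0^tk(r)\,P_{s(t-r)}(\Lambda_{sr}p_{sr})\,dr .
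\]
The Chapman--Kolmogorov identity gives $|q_t/p_{st}-1|\lesssim\|k\|_\infty$, and $q_1=p_s(1+\Gamma^\zeta)$. For small $k$, each $q_t$ is a probability density. For $g\in C_c^2$, the map $t\mapsto\int gq_t$ starts at $g(0)$ and is absolutely continuous, with derivative
\[
s\int(Lg)\,q_t+k(t)\int g'\zeta p_{st}.
\]
Thus \eqref{eq:fp} holds with $B(t,\cdot)=k(t)\zeta p_{st}/q_t$, and the claims follow.

(b) By \eqref{eq:dens}, \eqref{eq:denslim}, \eqref{eq:dual} and dominated convergence,
\[
r^{-1}\E\Lambda_r(Z_r)^2\to(\beta+1)^2\nu(f^2)\qquad\text{as }r\to0 .
\]
We also use the maximal correlation inequality of \citet{DKS01}: for square-integrable $F(Z_s)$,
\[
\operatorname{Var}\E[F(Z_s)\mid Z_{st}]\le t\operatorname{Var}F(Z_s).
\]
It needs no moments of $Z$. Indeed, for $t=j/N$, split $Z_s$ into $N$ i.i.d.\ increments. The Hoeffding decomposition writes the two variances as $\sum_{l\ge1}\binom jlv_l$ and $\sum_{l\ge1}\binom Nlv_l$ with $v_l\ge0$, and $\binom jl\le t\binom Nl$. Monotonicity in $t$ covers irrational $t$.

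By duality, $\|\E[\Lambda_{st}(Z_{st})\mid Z_s]\|_2\le t^{1/2}\|\Lambda_{st}(Z_{st})\|_2$. Minkowski's inequality finishes the proof.

(c) Scaling gives $-(yp_r)'=\beta r\,\partial_rp_r$. Also $P_{s-r}\partial_rp_r=\partial_sp_s$. Set $r=st$ and integrate over $t$.
\end{proof}

\emph{Lower bound.} We may assume $w(a^0)>0$. Let $x'$, $z'$ and $U$ be the tabulated quantities with $(K',\tau')$ in place of $(K,\tau)$. Take $\tau'$ slightly below $\tau$, and then $K'<K$ close to $K$. This makes $x'>x$, with $z'$ as close to $z$ as we wish.

On the $i$th interval, use the threshold $u_i\equiv U(a^0_{(i-1)\Delta})n^{-2/(\beta+2)}$, with the corresponding $\varepsilon_i$ and $\rho_i$. Let $s_i$ be $\rho_i$ times the average of $a^0$ over the interval. We build two models $\PP^\pm$, independently across intervals.

In both models, volatility is deterministic and uniformly Lipschitz. A deterministic time change within each interval, with derivative $1+O(\Delta)$, then makes the rescaled noise a L\'evy process. It multiplies the drift by $1+O(\Delta)$ and preserves its integral. We specify the drifts in the new time.

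\emph{Drift functionals.} Take $a=a^0$. Let the rescaled price be
\[
\pm\varepsilon_iK'\min(t,1-t)+Y_t,
\]
where $Y$ comes from Lemma~\ref{lem:fb}(a) with $s=s_i$, $\zeta=\eta_\psi$ and $k=\pm2\varepsilon_iK'\mathbf1_{(1/2,1]}$. Since $0\le\eta_\psi\le1$, we have $|b|\le K'(1+o(1))\le K$.

The deterministic term vanishes at $t=1$. So the rescaled return has density $p_{s_i}(1+\Gamma_i^\pm)$, where $\Gamma_i^\pm=\Gamma^{\eta_\psi}$. Also $\int_0^1t|k(t)|\,dt=\bar k\varepsilon_i$ with $\bar k\equiv3K'/4$.

The integral of $b$ over the interval has mean $\pm(1+o(1))\Delta\bar ks_i\nu(\eta_\psi)$. These integrals are independent and $O(\Delta)$, and $n^{-1/2}=o(r_n)$. Summing with the weights gives, under $\PP^\pm$,
\begin{equation}\label{eq:sep}
\theta=\theta^0\pm x'r_n+o_p(r_n),
\end{equation}
with $\theta^0=0$.

\emph{Volatility functionals.} Take
\[
a_t^\pm\equiv a_t^0\Big(1\pm\frac{(\beta+1)K'r_n}{2U(a_t^0)}\Big).
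\]
Then \eqref{eq:sep} holds with $\theta^0=\int_0^1G(a_t^0)\,dt$. The rescaled noise now has parameter
\[
s_i^\pm=s_i\big(1\pm\tfrac12(\beta+1)K'\varepsilon_i+O(\varepsilon_i\Delta)\big).
\]
Use Lemma~\ref{lem:fb}(a) with $s=s_i^\pm$, $\zeta=\zeta_\varphi$ and $k=\mp\varepsilon_iK'$. Again $|b|\le K$. By linearity in $\zeta$ and Lemma~\ref{lem:fb}(c), the rescaled return has density
\[
\Big[p_s\mp\tfrac12(\beta+1)K'\varepsilon_i\,s\,\partial_sp_s-p_s\Gamma^{\eta_\varphi}\Big]_{s=s_i^\pm}.
\]
By Taylor's formula and \eqref{eq:dens}, the first two terms sum to $p_{s_i}(1+O(\varepsilon_i^2))$. So the density is $p_{s_i}(1+\Gamma_i^\pm)$ with $\Gamma_i^\pm=-\Gamma^{\eta_\varphi}+O(\varepsilon_i^2)$. Here $\int_0^1t|k|\,dt=\bar k\varepsilon_i$ with $\bar k\equiv K'/2$, and $\varepsilon_i^2=o(\varepsilon_is_i^{1/2})$.

\emph{Testing.} In both cases the two models lie in $\cS_n(a^0)$ for large $n$, and $\max_i\|\Gamma_i^\pm\|_\infty\to0$. We have $\varepsilon_i^2\rho_i=\Delta\,U(a^0_{(i-1)\Delta})^{-\beta-2}$. Lemma~\ref{lem:fb}(b) and \eqref{eq:int} therefore give
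\[
\limsup_n\sum_i\|\Gamma_i^\pm\|_{L^2(p_{s_i})}^2\le\bar k^2(\beta+1)^2\nu(f^2)\int_0^1a_t^0\,U(a_t^0)^{-\beta-2}dt=z'^2 .
\]
Pass to any subsequence on which $\sum_i\|\Gamma_i^+-\Gamma_i^-\|^2_{L^2(p_{s_i})}$ converges. Its limit $v$ is at most $4z'^2$. The individual likelihood ratios tend to one uniformly. A second-order expansion of the logarithm and Lindeberg's theorem show that the log-likelihood ratio of the returns converges to $N(\pm v/2,v)$ under $\PP^\pm$. By the Neyman--Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-z')-o(1)$.

Apply this to the test that selects $\PP^+$ when $T_n>\theta^0$. By \eqref{eq:sep} and $x'>x$,
\[
\PP^+(T_n-\theta<-xr_n)+\PP^-(T_n-\theta>xr_n)\ge2\Phi(-z')-o(1).
\]
Letting $z'\to z$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:smooth}}

Put $u=n^{-\varpi}$. Since $\varpi\le1/\beta$, we have $\rho\le1$.

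\emph{Part (i).} Choose $a_*\in(H^{-1},H)$ with $w(a_*)\ne0$. When $a\equiv a_*$, the rescaled noise increments $S$ and $S'$ over the two halves of a sampling interval are independent, with density $p_{\rho a_*/2}$.

We first compare two transformations of $S$. Let $\Psi_0$ and $\Psi_1$ be $C^1$ maps that agree on $[-1,1]$, vanish at zero, and satisfy $|\Psi_l'-1|\lesssim e$ for a small $e$. By \eqref{eq:dens}, both $\Psi_l(S)$ have density $p_{\rho a_*/2}(1+O(e))$. The two densities agree on $\Psi_0([-1,1])$, whose complement has probability $O(\rho)$. Hence the squared Hellinger distance between the laws of $\Psi_0(S)+S'$ and $\Psi_1(S)+S'$ is $O(e^2\rho)$.

Next, let $g$ satisfy $|g(y)|\lesssim|y|\wedge1$. A displacement $eg(S)$ can be produced by a tent-shaped drift on the second half of the interval, with peak $4eg(S)/\varepsilon$. Suppose that $e\lesssim2^{-j}u^{\beta/2}$ on every interval. By the definition of $\varpi$,
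\begin{equation}\label{eq:tent}
\begin{gathered}
|b_t|\lesssim2^{-j}u^{1+\beta/2}/\Delta\le2^{-j},\\
\|b_t-b_s\|_2\lesssim2^{-j}u\Delta^{-1/2}\big(|t-s|/\Delta\wedge1\big)\le2^{-j}|t-s|^\lambda .
\end{gathered}
\end{equation}

Let $I_j\equiv(2^{-j},2^{1-j}]$. Choose increasing multiples $n_j$ of $2^j$ such that $4^j\omega_{n_j}\to0$ and $4^jn_j^{-\beta\varpi/2}\to0$. For $j\ge j_0$, define two options on $I_j$, using the grid and the threshold for $n=n_j$. Elsewhere take $a=a_*$ and $b=0$.

\begin{itemize}
\item For a drift functional, both options have $a=a_*$. The first has $b=0$. The second has displacement $2^{-j}u^{\beta/2}g(S)$ on each interval, where $g$ is smooth, $0\le g\le1$, $g=0$ on $[-1,1]$ and $g=1$ outside $[-2,2]$. Under the second option, $\int_{I_j}b_t\,dt$ has mean of exact order $4^{-j}u^{1-\beta/2}$. Its standard deviation is $O(u)$, which is negligible in comparison.

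\item For a volatility functional, the first option has $b=0$ and $a_t=a_*+u^{\beta/2}\operatorname{dist}(t,I_j^c)$. By stability, its $i$th rescaled return has the law of $(1+e_i)S+S'$, with $0\le e_i\lesssim2^{-j}u^{\beta/2}$. The second option has $a=a_*$ and displacement $e_i\chi(S)$. The two values of $\int_{I_j}G(a_t)\,dt$ differ by an amount of exact order $4^{-j}u^{\beta/2}$.
\end{itemize}

In both cases, the contributions of $I_j$ to $\theta$ are separated by a constant times $4^{-j}r_{n_j}$, with probability tending to one. Since $nu^\beta\rho=1$, the laws of the $n_j$-grid returns in $I_j$ are at total variation distance $O(2^{-j})$.

The perturbations vanish at the ends of each $I_j$. So \eqref{eq:tent} shows that, for large $j_0$, every sequence of options defines a model in $\cS_\lambda$ with the stated path properties.

Choose the options by independent fair coins. Condition on the other coins and on the noise outside $I_j$. This fixes the remaining returns and the remaining contribution to $\theta$. The two-point testing bound then shows that the average of $\PP(|T_{n_j}-\theta|>\omega_{n_j}r_{n_j})$ over the coins is at least $1/2-o(1)$. By the reverse Fatou lemma, the upper limit is at least $1/2$ for some sequence of options.

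\medskip
\emph{Part (ii).} If $\varpi=2/(\beta+2)$, apply Theorem~\ref{th:clt}(i). Otherwise $\varpi=1/2+\lambda$, so $\varepsilon\Delta^\lambda=\Delta^{1/2}$. We use differences of adjacent returns, as in \citet{To15}.

Extend $Y$ to $[0,2]$, reversing the sign of $dX$ on the second interval. Let $\mathsf s(t)=\pm1$ denote this sign. For $l\in\{1,2\}$, put
\[
F_t\equiv\exp\Big(\mathrm iY_t+\mathrm i\varepsilon b_0\int_t^l\mathsf s(r)\,dr-\tfrac12\rho a_0(l-t)\Big).
\]
It\^o's formula gives
\[
\E_0e^{\mathrm iY_l}=F_0+\int_0^l\E_0\big[\{\mathrm i\varepsilon\mathsf s(t)(b_t-b_0)-\tfrac12\rho(a_t-a_0)\}F_t\big]dt .
\]
As in \eqref{eq:small}, $\E_0|F_t-1|^2\lesssim\rho$. The integral therefore equals $\mathrm i\varepsilon\int_0^l\mathsf s(t)\E_0(b_t-b_0)\,dt$, up to $O_{L^2}(\varepsilon\Delta^\lambda\rho^{1/2}+\rho\Delta^{1/2})$. Taking real and imaginary parts,
\begin{align}
\E_0(1-\cos Y_2)&=1-e^{-\rho a_0}+O_{L^2}\big((\rho\Delta)^{1/2}\big),\label{eq:cos}\\
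\E_0\sin Y_1&=\varepsilon e^{-\rho a_0/2}\int_0^1\E_0b_t\,dt+O(\varepsilon^3)+O_{L^2}\big((\rho\Delta)^{1/2}\big).\label{eq:sin}
\end{align}
Both statistics have conditional variance $O(\rho)$.

Form \eqref{eq:pilot} and \eqref{eq:F} on disjoint pairs of returns, each pair carrying time weight $2\Delta$. Use $1-\cos Y_2$ in place of $\varphi$, and $1-e^{-s}$ in place of $m(s)$. Use the threshold $u$ in both steps and a pilot window of duration $u^{\beta/2}$. Cap the pilot at $H$ by truncating the average at $1-e^{-\rho H}$ before inversion.

By \eqref{eq:cos}, the calculation leading to \eqref{eq:mse} gives an average squared pilot error of order $u^{\beta/2}$. In the second step, the martingale term, the Taylor remainder, the Riemann error and the remainder from \eqref{eq:cos} each contribute $O_{L^1}(u^{\beta/2})$. This proves the claim for volatility functionals.

For drift functionals, let $\wh a_i$ be the latest available value of this pilot, and take
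\[
T_n\equiv\sum_iw(\wh a_i)\,e^{\rho\wh a_i/2}\,u\sin(\Delta_i^nX/u).
\]
When $\beta\ge4/3$, we have $\varpi\le1/\beta\le2/(4-\beta)$, and hence $\varepsilon^2\le(\rho\Delta)^{1/2}$. By \eqref{eq:sin}, the martingale terms and remainders contribute $O_{L^1}(u^{1-\beta/2})$. The pilot error contributes $O_{L^1}(u^{\beta/4})$, which is no larger because $\beta\ge4/3$.\qed

\end{document}
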